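# The Price of Adaptation of Universal Confidence Sets for Lipschitz Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider stochastic programs whose integrands are convex and 1-Lipschitz on $R^d$ and have an otherwise arbitrary distribution $P$. The local modulus $\omega_P(\eta)$ is the diameter of the set of all solutions of problems within squared Hellinger distance $\eta$ of $P$. At a fixed confidence level, $\omega_P(c/n)$ is a lower bound for the diameter of confidence sets based on $n$ independent observations. We determine how closely one confidence set can approach this bound for all $P$ at once. For every compact convex constraint set, the diameter $2\omega_P(C\ell/n)$ is attained with prescribed probability, where
$$\ell=1+(d-1)\log(e+n/d^2).$$
For the unit ball and $n\ge d$ the order of $\ell$ cannot be lowered, even if the factor 2 is replaced by any larger constant. Thus a logarithmic loss is absent in dimension one, is unavoidable from dimension two on, and disappears again when $d$ reaches $\sqrt n$.

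**Key words:** universal confidence sets, adaptation, local modulus of continuity, growth function

**MSC2000:** 90C15, 90C31, 62G15, 62C20

## 1 Introduction

A universal confidence set covers the solution of a stochastic program with prescribed probability at every sample size. In the approach of Pflug [16] and Vogel [20], it is a neighborhood of the solution set of the sample problem. Its radius is computed from a uniform concentration inequality and from a growth function of the true objective. The growth function is rarely known, so Vogel [19], [21] proposed to estimate it from the sample. This raises the question of how much must be lost when the data have to certify the stability of the problem as well as locate its solution.

A natural benchmark is the local Hellinger modulus, in the spirit of Donoho and Liu [5]. It measures how far the solution can move under changes of the distribution that the sample cannot detect. It therefore accounts for growth, noise and constraints together.

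For a univariate convex function observed in white noise, Cai, Chen and Zhu [2] construct confidence intervals for the minimizer that attain the local modulus up to a constant. Chatterjee, Duchi, Lafferty and Zhu [4] introduce a local modulus for stochastic convex optimization. They attain it by an estimator in dimension one, up to logarithms, and leave the role of the dimension open. Local optimality of point estimates is studied asymptotically in [7], for smooth strongly convex problems in [10], and for linear problems in [22].

Confidence sets in several dimensions have been obtained from empirical likelihood, with asymptotic guarantees [6], [11], and from sample splitting [18]. The diameter bounds in [18] adapt to an unknown curvature under conditions on the complexity of the problem. To our knowledge, the best possible degree of adaptation to the local modulus has not been determined in any dimension $d\ge2$.

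We determine it, up to constants, for convex integrands with a known Lipschitz bound. No smoothness, growth condition or uniqueness of the solution is assumed. The *price of adaptation* is the factor by which the argument $1/n$ of the modulus must be enlarged so that a single confidence set attains it at every distribution. On the unit ball, for $n\ge d$, this price has the order
$$\ell(n,d)=1+(d-1)\log(e+n/d^2).$$
The upper bound holds for every compact convex constraint set.

In particular, the full adaptation that is possible on the line fails in the plane. There are problems in dimension two that the sample average approximation solves with an error of order $n^{-1/16}$, and whose modulus is equally small at the argument $c\log n/n$. Yet every universal confidence set has diameter at least $1/2$, with high probability, at one of them. We also show that, on the unit ball, knowledge of the growth function can be dispensed with at the cost of constants when $d=O(\sqrt n)$, and cannot when $\sqrt n\ll d\le n$.

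Several tools come from earlier work. Carmon, Livni and Yehudayoff [3] split a convex integrand into a linear part and a nonnegative remainder, and we use the same decomposition. Symmetrization with an offset is taken from [13]. Comparison with mixtures is the classical way to limit adaptation [14], and our second lower bound modifies a construction of Feldman [9]. The main new ingredients are a covering estimate for the remainders that is uniform over all scales, and the construction that forces the logarithm.

The paper is organized as follows. Section 2 describes the model and defines the price. Section 3 introduces the confidence set and bounds it under two convergence conditions, which are verified in Section 4. Section 5 contains the lower bounds. Section 6 combines the results and applies them to the growth function.

## 2 Universal Confidence Sets

Let $K\subset R^d$ be nonempty, compact and convex, and let $|\cdot|$ be the Euclidean norm. By $\mathcal Z$ we denote the set of convex 1-Lipschitz functions $z:R^d\to R$ with $z(0)=0$, equipped with locally uniform convergence. Additive constants play no role and will be ignored. Any integrand that is convex on $K$ and has a known Lipschitz bound yields, after scaling and extension, a random element of $\mathcal Z$.

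Let $\mathcal P$ be the set of Borel probability measures on $\mathcal Z$. We write $Pu=\int u\,dP$. Each $P\in\mathcal P$ defines the problem
$$\min_{x\in K}f_P(x),\qquad f_P(x):=\int z(x)\,P(dz),$$
with optimal value $\Phi(P)$ and solution set $\Psi(P)$. We observe independent functions $Z_1,\dots,Z_n$ with distribution $P$. Their joint law is $P^n$ and their empirical measure is $P_n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $C_n\subset K$ be computed from the sample, possibly with randomization, and suppose that its diameter and the events $\{x\in C_n\}$ are measurable. We call $C_n$ a *universal confidence set to the level* $\varepsilon$ if

(U) $\quad\forall P\in\mathcal P\ \ \forall x\in\Psi(P):\quad P^n\{x\in C_n\}\ge1-\varepsilon.$

The lower bounds use only (U), while our construction covers the whole of $\Psi(P)$ simultaneously. Imposing (U) only on problems with a unique solution would not weaken it. Indeed, an arbitrarily small mass at the function $|\cdot-x|$ makes a given $x\in\Psi(P)$ the only solution.

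With $H^2(P,Q):=1-\int\sqrt{dP\,dQ}$, put
$$S_\eta(P):=\bigcup\{\Psi(Q):\ Q\in\mathcal P,\ H^2(P,Q)\le\eta\},\qquad \omega_P(\eta):=\operatorname{diam}S_\eta(P).$$

**Proposition 1 (Two-Point Bound).** *Under (U), every $P\in\mathcal P$ satisfies*
$$P^n\{\operatorname{diam}C_n\ge\omega_P(1/(200n))\}\ge0.8-2\varepsilon .$$

*Proof.* If $H^2(P,Q)\le1/(200n)$, the variation distance between $P^n$ and $Q^n$ is at most $\sqrt{2nH^2(P,Q)}\le0.1$. Hence any two points of $S_{1/(200n)}(P)$ both belong to $C_n$ with $P^n$-probability at least $0.8-2\varepsilon$. Let their distance tend to the diameter. □

Now let $K$ be the closed unit ball and $A\ge2$. The *price of adaptation* $\pi_A(n,d)$ is the infimum of all $\pi>0$ for which some universal confidence set to the level $0.1$ satisfies
$$\forall P\in\mathcal P:\quad P^n\{\operatorname{diam}C_n\le A\,\omega_P(\pi/n)\}\ge0.9 .$$

We shall use the following inequality. If $|Y|\le1$ and $H^2(P,Q)\le\eta$, then
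$$QY\ge PY-2\sqrt{2\eta\,PY^2}-2\eta. \tag{1}$$
It follows from $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, applied to the densities, and the Cauchy–Schwarz inequality.

## 3 Approximation of the Solution Set

For $x\ne y$ let
$$\Delta_{xy}(z):=\frac{z(x)-z(y)}{|x-y|}\in[-1,1],$$
and let $\psi(t):=t-t^2$. Given $\tau,\eta>0$, we define $C_n(\tau,\eta)$ as the set of all $x\in K$ that satisfy

(T1) $\quad P_n\Delta_{xy}\le\tau$ for all $y\in K\setminus\{x\}$,

(T2) $\quad P_n\psi(\lambda\Delta_{xy})\le2\eta$ for all $y\in K\setminus\{x\}$ and $\lambda\in[0,1/2]$.

This set is closed and contains $\Psi(P_n)$. Condition (T1) bounds the empirical slopes by a number that will not depend on $d$. Condition (T2) compares each slope with its own empirical second moment.

The first lemma provides a competitor for every point that is far from $S_\beta(P)$. Its proof uses a distance penalty, as in Ekeland's principle [8].

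**Lemma 1.** *Let $x\in K$, $\beta,\varrho>0$ and $\operatorname{dist}(x,S_\beta(P))>\varrho/2$. Then there are $y\in K$ with $0<|x-y|\le\varrho$ and $t\in(0,1/16]$ such that $F(z):=t\,(z(x)-z(y))/\varrho$ satisfies*
$$PF-2PF^2\ge\beta/48 .$$

*Proof.* Put $\zeta=\beta/3$ and $W=\{w\in L^2(P):|w|\le1/2,\ Pw^2\le\zeta\}$. For $w\in W$, let $\nu$ be the measure $(1+w)P$ plus an atom of mass $2\zeta$ at the function $|\cdot-x|$. Let $Q$ be $\nu$ normalized to total mass one. Then
$$H^2(P,Q)\le1-\Big(\int\sqrt{dP\,dQ}\Big)^2\le\int(\sqrt{dP}-\sqrt{d\nu})^2\le Pw^2+2\zeta\le\beta .$$
The second inequality holds because its left side is the squared distance of $\sqrt{dP}$ from the line spanned by $\sqrt{dQ}$.

Consequently, a minimizer $x'$ of $y\mapsto P[(1+w)z(y)]+2\zeta|y-x|$ on $K$ lies in $S_\beta(P)$, and $|x'-x|>\varrho/2$. Take $y$ on the segment $[x,x']$ at distance $\min\{\varrho,|x'-x|\}$ from $x$. By convexity,
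$$P[(1+w)D_y]\ge\zeta,\qquad\text{where } D_y(z):=(z(x)-z(y))/\varrho. \tag{2}$$

The left side of (2) is affine and continuous in $w$. It is concave and continuous in $y$ on the compact convex set $\{y\in K:|y-x|\le\varrho\}$. By the minimax theorem [17], one point $y$ of this set satisfies (2) for all $w\in W$.

Choose $w=-sD_y$ with $s=\min\{1/2,(\zeta/PD_y^2)^{1/2}\}$. This gives $PD_y\ge\zeta+sPD_y^2$. With $t=s/8$ we obtain
$$PF-2PF^2\ge\frac{s\zeta}8+\frac{3}{32}s^2PD_y^2\ge\frac{\zeta}{16},$$
since either $s=1/2$ or $s^2PD_y^2=\zeta$. □

Fix $P$ and $x_0\in\Psi(P)$. Subdifferentiation and integration can be interchanged for finite convex integrands [1]. Hence there is a measurable selection $g(z)\in\partial z(x_0)$ with
$$|g|\le1,\qquad\langle Pg,y-x_0\rangle\ge0\quad\text{for all }y\in K. \tag{3}$$
For $x\in R^d\setminus\{x_0\}$ define the normalized remainder
$$\rho_x(z):=\frac{z(x)-z(x_0)-\langle g(z),x-x_0\rangle}{|x-x_0|}\in[0,2].$$
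For $x\in K\setminus\{x_0\}$ we have
$$f_P(x)-\Phi(P)=\langle Pg,x-x_0\rangle+|x-x_0|\,P\rho_x, \tag{4}$$
and both terms on the right are nonnegative. Both vanish if $x\in\Psi(P)$. By continuity in $x$, it follows that for $P$-almost every $z$ the vector $g(z)$ is a subgradient of $z$ at all points of $\Psi(P)$. We discard the exceptional null set. Moreover, (3) holds with any point of $\Psi(P)$ in place of $x_0$.

Let $\mathcal R:=\{a\rho_x:\ 0\le a\le1/4,\ x\ne x_0\}$. Let $\mathcal F$ consist of all pairs $(F,m)$ of the form
$$F=\langle g,v\rangle+r-r',\qquad m=r+r',\qquad |v|\le1/2,\quad r,r'\in\mathcal R .$$
Note that $|F|\le1$.

**Theorem 1 (Approximation of the Solution Set).** *Put $\gamma=\eta/(8(\tau+\eta))$ and assume that the sample satisfies the following conditions:*

*(Cg)* $\quad|P_ng-Pg|\le\tau$.

*(CF) For all $(F,m)\in\mathcal F$ and $u\in\{F,F^2\}$,*
$$|P_nu-Pu|\le(P+P_n)(F^2/8+\gamma m)+\eta .$$

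*Then $\Psi(P)\subset C_n(\tau,\eta)$, and every $x\in C_n(\tau,\eta)$ satisfies*
$$f_P(x)-\Phi(P)\le6(\tau+\eta)|x-x_0|, \tag{5}$$
$$\operatorname{dist}(x,S_{400\eta}(P))\le\omega_P(400\eta)/3. \tag{6}$$
*In particular, $\operatorname{diam}C_n(\tau,\eta)\le2\omega_P(400\eta)$.*

*Proof.* Firstly, let $x\in\Psi(P)$, $y\in K\setminus\{x\}$ and $v=(x-y)/|x-y|$. Then $\Delta_{xy}\le\langle g,v\rangle$ and $\langle Pg,v\rangle\le0$, so (Cg) yields (T1).

Apply (CF) to $F=\lambda\langle g,v\rangle$ and $m=0$. The case $u=F^2$ gives $PF^2\le\frac97P_nF^2+\frac87\eta$. The case $u=F$ then gives $P_nF\le\frac27P_nF^2+\frac87\eta$. Hence $P_n\psi(F)\le2\eta$. Since $\psi$ increases on $(-\infty,1/2]$ and $\lambda\Delta_{xy}\le F\le1/2$, condition (T2) follows.

Secondly, let $x\in C_n(\tau,\eta)$ with $R:=|x-x_0|>0$. Every $r\in\mathcal R$ takes values in $[0,1/2]$, so (CF) with $F=m=r$ gives $|P_nr-Pr|\le(P+P_n)r/4+\eta$. Thus
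$$Pr\le\tfrac53P_nr+\tfrac43\eta,\qquad P_nr\le\tfrac53Pr+\tfrac43\eta. \tag{7}$$
Condition (T1) with $y=x_0$, together with (Cg), gives
$$\langle Pg,x-x_0\rangle/R+P_n\rho_x\le2\tau .$$
Combining this with (4) and with (7) for $r=\rho_x/4$ proves (5).

Thirdly, suppose that $\operatorname{dist}(x,S_{400\eta}(P))>R/4$. Take $y,t,F$ from Lemma 1 with $\beta=400\eta$ and $\varrho=R/2$. Then $y\neq x_0$ and
$$F=\Big\langle g,\frac{t(x-y)}{\varrho}\Big\rangle+2t\rho_x-\frac{2t|y-x_0|}{R}\rho_y .$$
Because $t\le1/16$ and $|y-x_0|\le3R/2$, this representation defines a pair $(F,m)\in\mathcal F$.

From $PF>0$ we get $f_P(y)\le f_P(x)$. Hence (4) and (5) imply $Pm\le24t(\tau+\eta)\le\frac32(\tau+\eta)$. By (7), $(P+P_n)m\le8(\tau+\eta)$. Condition (CF) therefore reduces to
$$|P_nu-Pu|\le(P+P_n)F^2/8+2\eta,\qquad u\in\{F,F^2\}. \tag{8}$$
The case $u=F^2$ shows that the right side is at most $\frac27PF^2+\frac{16}7\eta$. Consequently,
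$$P_n\psi(F)\ge PF-2PF^2-5\eta\ge\Big(\frac{400}{48}-5\Big)\eta>2\eta. \tag{9}$$
But $F=\lambda\Delta_{xy}$ with $\lambda=t|x-y|/\varrho\le1/2$, which contradicts (T2).

We conclude that $\operatorname{dist}(x,S_{400\eta}(P))\le R/4$. As $x_0\in S_{400\eta}(P)$, this gives $R\le\omega_P(400\eta)+R/4$, and (6) follows. □

## 4 The Uniform Convergence Condition

### 4.1 Covering Numbers

Condition (CF) involves points at all distances from $x_0$. A separate argument for each distance would introduce a factor depending on the number of scales. The next lemma avoids this by using the monotonicity of $\rho_x$ along rays.

Let $Q$ be any probability measure on $\mathcal Z$. By $N(\mathcal G,\delta)$ we denote the least number of sets of $L^2(Q)$-diameter at most $\delta$ that cover $\mathcal G$.

**Lemma 2.** *For all $\delta,\Lambda>0$,*
$$\log N(\{\langle g,v\rangle:|v|\le1\},\delta)\le Cd\log\big(e+1/(d\delta^2)\big),$$
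$$\log N(\{r\in\mathcal R:Qr\le\Lambda\},\delta)\le Cd\log\big(e+\Lambda/\delta^2\big).$$

*Proof.* The first class is isometric to an ellipsoid whose semi-axes satisfy $\sum s_j^2=Q|g|^2\le1$. Its $\delta/4$-neighborhood lies in the ellipsoid with semi-axes $(2s_j^2+\delta^2/8)^{1/2}$. Comparing volumes, a $\delta/2$-separated subset has at most
$$\prod_j(2+32s_j^2/\delta^2)^{1/2}\le(2+32/(d\delta^2))^{d/2}$$
points. This proves the first bound.

For the second, put $\beta=\min\{1,\delta^2/(7\Lambda)\}$. Classify the functions $r=a\rho_x$ by three quantities:

- the direction $(x-x_0)/|x-x_0|$, up to $\beta$;
- the factor $a$, up to $\beta$;
- the number $Qr^2\in[0,\Lambda]$, up to $\beta\Lambda$.

This gives at most $(C/\beta)^{d+2}$ cells. Let $r=a\rho_x$ and $r'=a'\rho_{x'}$ belong to one cell, with $|x-x_0|\le|x'-x_0|$. The numerator of $\rho_x$ is convex and 2-Lipschitz in $x$ and vanishes at $x_0$. Hence $\rho_x$ is nondecreasing along rays from $x_0$, and $\rho_x\le\rho_{x'}+2\beta$. It follows that $r-r'\le3\beta$ everywhere. Therefore
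$$(r'-r)^2=r'^2-r^2+2r(r-r')\le r'^2-r^2+6\beta r .$$
Integration gives $Q(r'-r)^2\le7\beta\Lambda\le\delta^2$. □

### 4.2 The General Upper Bound

We use two standard facts on Rademacher averages [12, Chapters 4 and 11]. Let $\sigma_i$ be independent random signs, and fix the sample. Let $\mathcal G$ contain $0$ and satisfy $P_nu^2\le s$ for all $u\in\mathcal G$. Then $X=\sup_{u\in\mathcal G}n^{-1}\sum_i\sigma_iu(Z_i)$ satisfies
$$\mathrm EX\le\frac C{\sqrt n}\int_0^{2\sqrt s}\sqrt{\log N(\mathcal G,\delta)}\,d\delta,\qquad \Pr\{X>\mathrm EX+b\}\le Ce^{-cnb^2/s}\quad(b>0), \tag{10}$$
where the covering numbers refer to $Q=P_n$.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. If $\kappa,\gamma,\eta>0$ and*
$$n\eta\ge C_1\Big(d\log\Big(e+\frac1{d\eta}+\frac1\gamma\Big)+\kappa\Big),$$
*then (CF) holds with probability at least $1-e^{-\kappa}$.*

*Proof.* All suprema below range over $(F,m)\in\mathcal F$ and $u\in\{\pm F,\pm F^2\}$, and we write $V=F^2/8+\gamma m$. By continuity in the parameters they can be restricted to countable sets. Put
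$$W=\sup\big[(P-P_n)u-(P+P_n)V\big],\qquad U=\sup\frac1n\sum_{i=1}^n\big[\sigma_iu(Z_i)-V(Z_i)\big].$$
Replace $P$ in $W$ by the empirical measure of an independent sample $(Z_i')$ and use Jensen's inequality. Exchanging $Z_i$ and $Z_i'$ at random changes the sign of $u(Z_i')-u(Z_i)$ and preserves $V(Z_i)+V(Z_i')$. Splitting the supremum into two parts and applying the Cauchy–Schwarz inequality gives
$$\mathrm Ee^{bW}\le\mathrm Ee^{2bU}\qquad(b>0). \tag{11}$$

Fix the sample. For $s\ge\eta/8$ let $X(s)$ be the supremum of $n^{-1}\sum_i\sigma_iu(Z_i)$ under the restriction $P_nV\le s$. This restriction implies $P_nu^2\le8s$ and $P_nr,P_nr'\le s/\gamma$. Squaring is 2-Lipschitz on $[-1,1]$. By Lemma 2, the logarithm of the covering number of the restricted class is thus at most
$$Cd\log\Big(e+\frac1{d\delta^2}+\frac s{\gamma\delta^2}\Big).$$
If $C_1$ is large enough, (10) yields
$$\mathrm EX(s)\le C\Big(\frac{sd}n\log\Big(e+\frac1{ds}+\frac1\gamma\Big)\Big)^{1/2}\le\frac s4,\qquad\Pr\{X(s)>s/2\}\le Ce^{-cns}.$$

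If $U>s$, then $X(2^js)>2^{j-1}s$ for some $j\ge1$. To see this, take a function that witnesses $U>s$ and the least $j\ge1$ for which its $P_nV$ is at most $2^js$. Summing over $j$ gives $\Pr\{U>s\}\le Ce^{-c_0ns}$ for all $s\ge\eta/8$, with an absolute constant $c_0$.

For $b=c_0n/4$, integration of this tail gives $\mathrm Ee^{2bU}\le Ce^{b\eta/4}$. By (11) and Markov's inequality, $\Pr\{W>\eta\}\le Ce^{-3b\eta/4}$. This is at most $e^{-\kappa}$ if $C_1$ is large enough. □

**Theorem 2 (Adaptive Confidence Set).** *There is an absolute constant $C_0$ such that the following holds for all $n,d$, all $K$ and all $\kappa\ge1$. Put*
$$\tau=3\sqrt{\kappa/n},\qquad\eta=\frac{C_0}n\Big(d\log\Big(e+\frac{n\kappa}{d^2}\Big)+\kappa\Big).$$
*Then for every $P\in\mathcal P$ and $x_0\in\Psi(P)$, all conclusions of Theorem 1 hold with probability at least $1-2e^{-\kappa}$. In particular, with this probability,*
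$$\Psi(P)\subset C_n(\tau,\eta)\quad\text{and}\quad\operatorname{diam}C_n(\tau,\eta)\le2\omega_P(400\eta).$$

*Proof.* We have $\mathrm E|P_ng-Pg|\le n^{-1/2}$, and changing one observation changes $|P_ng-Pg|$ by at most $2/n$. The bounded differences inequality gives (Cg) with probability at least $1-e^{-\kappa}$.

For $C_0\ge1$ we have $n\eta\ge d$. Hence $1/(d\eta)\le n/d^2$ and $1/\gamma\le8+24\sqrt{n\kappa}/d$. The hypothesis of Lemma 3 is therefore satisfied if $C_0$ is large enough, and Theorem 1 applies. □

### 4.3 Dimension One

On the line, two comparisons suffice and the logarithm can be omitted.

**Theorem 3 (Dimension One).** *Let $d=1$, $\kappa\ge1$, $\tau=3\sqrt{\kappa/n}$ and $\eta=C_0\kappa/n$, where $C_0$ is a sufficiently large absolute constant. For every $P\in\mathcal P$, with probability at least $1-2e^{-\kappa}$,*
$$\Psi(P)\subset C_n(\tau,\eta)\quad\text{and}\quad\operatorname{diam}C_n(\tau,\eta)\le\omega_P(400\eta).$$

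*Proof.* Let $[a,b]$ be the closed convex hull of $S_{400\eta}(P)$, and fix $\varrho>0$. If $b+\varrho\in K$, apply Lemma 1 at this point to obtain $y_+$ and $F_+$. Since $f_P(y_+)<f_P(b+\varrho)$, convexity gives $y_+<b+\varrho$. Define $F_-$ in the same way at $a-\varrho$.

Apply Bernstein's inequality to the at most six functions $g,F_+,F_-$ and their squares. With probability at least $1-e^{-\kappa}$, it gives
$$|P_nu-Pu|\le PF^2/8+\eta,\qquad u\in\{F,F^2\},$$
for $F=F_\pm$ and for all $F=\lambda g$ with $|\lambda|\le1/2$. Together with (Cg), this is all that the first part of the proof of Theorem 1 uses. Thus $\Psi(P)\subset C_n(\tau,\eta)$.

Inequality (8) holds for $F_+$, so by (9) the point $b+\varrho$ violates (T2) with $y=y_+$. The slope $\Delta_{xy_+}$ is nondecreasing in $x>y_+$, and $\psi$ increases on $(-\infty,1/2]$. Hence every larger point violates (T2) as well. The same argument applies on the left.

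We have shown that $\Psi(P)\subset C_n(\tau,\eta)\subset[a-\varrho,b+\varrho]$ with probability at least $1-2e^{-\kappa}$. These events decrease as $\varrho\downarrow0$, which completes the proof. □

## 5 Lower Bounds

In this section $K$ is the closed unit ball.

### 5.1 The Logarithm

We write $x=(t,s)\in R^{d-1}\times R$. In the following problems, $t$ is confined to a small ball that is divided into many cells. The data cannot tell which cell contains the solution. In each cell the objective grows in the direction $s$, but the noise in this growth is independent from cell to cell. A confidence set must certify the growth in all plausible cells, and this multiplicity produces the logarithm.

**Theorem 4 (Logarithmic Lower Bound).** *Let $d\ge2$ and $\delta:=(d^2/n)^{1/16}\le1/8$. There are $P_1,\dots,P_N\in\mathcal P$ with the following properties.*

*(i) For every $j$,*
$$\omega_{P_j}\Big(\frac{(d-1)\log(n/d^2)}{3200\,n}\Big)\le2\delta .$$

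*(ii) For every universal confidence set to the level $\varepsilon$ there is a $j$ with*
$$P_j^n\{\operatorname{diam}C_n\ge1/2\}\ge1-2\varepsilon-\delta^{1/4}.$$

*(iii) Under every $P_j$, with probability at least $1-2\delta^{1/8}$, all solutions of the sample problem lie within $2\delta$ of every true solution.*

Here the index $j$ labels distributions; no empirical measure is denoted by $P_j$ in this subsection.

*Proof.* Put
$$k=d-1,\qquad p=n^{-1/2},\qquad b=\delta^3/4,\qquad\lambda^2=\frac{k\log(1/\delta)}{2\sqrt n}.$$
Since $d/\sqrt n=\delta^8$, we have $\lambda^2\le\delta^7/2\le b^2$.

Choose a maximal $\delta$-separated subset $v_1,\dots,v_N$ of the unit ball of $R^k$, so that $N\ge\delta^{-k}$. Define $q_j(t)=\langle v_j,t\rangle-\delta|v_j|^2/2$. For $i\ne j$,
$$q_j(\delta v_j)-q_i(\delta v_j)=\delta|v_i-v_j|^2/2\ge2b. \tag{12}$$

For $\xi\in\{\pm k^{-1/2}\}^k$, $B\in\{0,1\}$ and $h\in\{\pm1\}^N$, define $z$ by
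$$6z(t,s)=3(|t|-\delta)_+-\langle\xi,t\rangle+B\Big(\max_i\{q_i(t)+bh_is\}+b\lambda|s|\Big).$$
This function is convex and 1-Lipschitz.

Under a reference measure let $\xi$, $B$ and $h$ be independent, with $\xi$ and $h$ uniform and $\Pr\{B=1\}=p$. Define $P_j$ and $Q_j$ as the laws of $z$ when $(\xi,B,h)$ has the density
$$l_j=\prod_{i=1}^k(1+kp\,v_{ji}\xi_i)\qquad\text{and}\qquad l_j\cdot(1-\lambda Bh_j),$$
respectively. These densities are nonnegative because $p\sqrt k\le1$ and $\lambda\le1$. In both cases $\mathrm E\xi=pv_j$ and $\mathrm EB=p$. Under $P_j$ all $\mathrm E[Bh_i]$ vanish, whereas under $Q_j$ we have $\mathrm E[Bh_j]=-p\lambda$.

(i) The argument of the modulus in (i) equals $\eta:=p\lambda^2/100$. Let $Q\in\mathcal P$ be arbitrary with $H^2(P_j,Q)\le\eta$.

For $(t,s)\in K$ with $s\ne0$, put $Y(z)=(z(t,s)-z(t,0))/|s|$. If $i$ maximizes $q_i(t)$, then $P_j$-almost surely
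$$6Y\ge Bb\,(h_i\operatorname{sign}s+\lambda),\qquad|Y|\le Bb/3 .$$
By (1) and $\lambda\le b$,
$$QY\ge\frac{pb\lambda}6-\frac{2\sqrt2}{3}\,b\sqrt{p\eta}-2\eta\ge pb\lambda\Big(\frac16-\frac{\sqrt2}{15}-\frac1{50}\Big)>0 .$$
Thus every point of $\Psi(Q)$ has $s=0$.

For $|t|>\delta$ put $t'=\delta t/|t|$ and $Y(z)=(z(t,0)-z(t',0))/|t-t'|$. Then $Y\ge1/6$ holds $P_j$-almost surely. Since $\eta\le1/400$, inequality (1) again gives $QY>0$. Hence
$$S_\eta(P_j)\subset\{(t,0):|t|\le\delta\}. \tag{13}$$

(ii) Bounding the maximum from below by its $j$-th term, we obtain, up to an additive constant,
$$6f_{Q_j}(t,s)\ge-p\langle v_j,t\rangle+p\,q_j(t)+pb\lambda(|s|-s)\ge-p\delta|v_j|^2/2 .$$
By (12), equality holds at $(\delta v_j,0)$ and at $(\delta v_j,1/2)$. Both points belong to $\Psi(Q_j)$. Condition (U) therefore gives
$$Q_j^n\{\operatorname{diam}C_n\ge1/2\}\ge1-2\varepsilon\qquad\text{for all }j. \tag{14}$$

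Let $T$ be the variation distance between $N^{-1}\sum_jP_j^n$ and $N^{-1}\sum_jQ_j^n$. Revealing $(\xi,B,h)$ can only increase it. Let $L_j$ and $M_j$ be the products of $l_j$ and of $1-\lambda Bh_j$ over the $n$ observations.

Under the reference measure, given all the $\xi$'s and $B$'s, the variables $M_1,\dots,M_N$ are independent with mean one. Hence the variables $L_j(M_j-1)$ are orthogonal. Moreover, $L_j$ and $M_j$ are independent, and
$$\mathrm EL_j^2\le e^{nkp^2}=e^k,\qquad\mathrm EM_j^2=(1+p\lambda^2)^n\le\delta^{-k/2}.$$
Consequently,
$$4T^2\le\mathrm E\Big(\frac1N\sum_jL_j(M_j-1)\Big)^2\le\frac{e^k\delta^{-k/2}}N\le(e\sqrt\delta)^k\le e\sqrt\delta .$$
Thus $T\le\delta^{1/4}$, and averaging (14) over $j$ proves (ii).

(iii) Let $\hat f$ be the sample objective, $\bar\xi$ the sample mean of $\xi$, and $m$ the number of observations with $B=1$. Then
$$6\hat f(t,0)=3(|t|-\delta)_+-\langle\bar\xi,t\rangle+\frac mn\max_iq_i(t).$$
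By the minimax theorem there is a probability vector $w$, depending only on $\bar\xi$ and $m$, such that replacing the maximum by $\sum_iw_iq_i(t)$ leaves the minimum over $|t|\le1$ unchanged.

Let $G$ be the sum of $\langle w,h\rangle$ over the $m$ observations with $B=1$. For $(t,s)\in K$,
$$6\hat f(t,s)\ge\min_{|t'|\le1}6\hat f(t',0)+\frac bn\,(sG+m\lambda|s|).$$
If $|G|<m\lambda$, all minimizers therefore have $s=0$. They also have $|t|\le\delta$, by the slope bound $1/6$ in the proof of (i). Hoeffding's inequality, applied conditionally on the $\xi$'s and $B$'s, gives
$$\Pr\{|G|\ge m\lambda\}\le2\,\mathrm Ee^{-m\lambda^2/2}\le2e^{-np\lambda^2/4}=2\delta^{k/8}.$$
Together with (13), this proves (iii). □

### 5.2 The Dimension

The next construction also applies when $d$ is larger than $\sqrt n$. As in [9], it uses many nearly orthogonal directions, of which one may by chance show no growth in the sample.

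**Theorem 5 (Linear Lower Bound).** *For every $a\in(0,1/2]$ there is $c(a)>0$ with the following property. For all $n\ge d\ge1$ there exists $P\in\mathcal P$ with $\Psi(P)=\{0\}$ and*
$$\omega_P(c(a)d/n)\le2a,\qquad f_P(x)-\Phi(P)\ge c(a)\frac dn|x|\quad\text{for }|x|\ge a,$$
*such that every universal confidence set to the level $\varepsilon$ satisfies*
$$P^n\{\operatorname{diam}C_n\ge1\}\ge0.9-2\varepsilon .$$

*Proof.* Put $N=\lfloor e^{da^4/256}\rfloor\ge1$. Choose unit vectors $v_1,\dots,v_N$ with $|\langle v_i,v_j\rangle|\le a^2/8$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $p=n^{-1}\log(1+N/25)$. Then $p\le1$, and $np\ge c'(a)d$ for some $c'(a)>0$. Let $J$ be a uniformly distributed subset of $\{1,\dots,N\}$, and let $B$ be an independent Bernoulli variable with mean $p$. Define $P$ as the law of
$$z=B\cdot\operatorname{dist}\big(\cdot,\operatorname{conv}(\{0\}\cup\{v_j:j\in J\})\big).$$
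Since $J=\emptyset$ has positive probability, $\Psi(P)=\{0\}$.

Let $|x|=a$ and $I=\{j:\langle v_j,x/a\rangle>a/2\}$. From
$$|I|\,a/2\le\Big|\sum_{j\in I}v_j\Big|\le(|I|+|I|^2a^2/8)^{1/2}$$
we get $|I|\le8/a^2$. If $B=1$ and $J\cap I=\emptyset$, then $z(x)\ge a/2$. Hence $Y(z)=z(x)/a$ satisfies
$$PY\ge\theta:=2^{-1-8/a^2}p,\qquad PY^2\le PY .$$
The growth bound follows by convexity. By (1), $QY>0$ whenever $H^2(P,Q)\le\theta/16$. Thus $f_Q(x)>f_Q(0)$ on the sphere $|x|=a$, and $\omega_P(\theta/16)\le2a$.

Let $Q_j$ be the law of $z$ when $(B,J)$ is given the density $1+B(2\cdot1_{\{j\in J\}}-1)$. Under $Q_j$, we have $j\in J$ whenever $B=1$. So $0$ and $v_j$ belong to $\Psi(Q_j)$, and $Q_j^n\{\operatorname{diam}C_n\ge1\}\ge1-2\varepsilon$.

These densities have second moment $1+p$ and mixed moments $1$. The $\chi^2$-divergence of $N^{-1}\sum_jQ_j^n$ from $P^n$ is therefore at most $((1+p)^n-1)/N\le1/25$. The variation distance is at most $0.1$, which completes the proof. □

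## 6 The Price of Adaptation

**Theorem 6 (Price of Adaptation).** *There is an absolute constant $C$, and for every $A\ge2$ a constant $c(A)>0$, such that for all $n\ge d\ge1$*
$$c(A)\,\ell(n,d)\le\pi_A(n,d)\le C\,\ell(n,d),\qquad\ell(n,d)=1+(d-1)\log(e+n/d^2).$$
*If $d\ge2$ and $n>(4A)^{16}d^2$, the lower bound holds with an absolute constant.*

*Proof.* The upper bound follows from Theorems 2 and 3 with $\kappa=3$, since $2e^{-3}<0.1$.

Suppose that $d\ge2$ and $n>(4A)^{16}d^2$. In Theorem 4 we then have $2A\delta<1/2$ and $0.8-\delta^{1/4}>0.1$. Hence $\pi_A(n,d)\ge(d-1)\log(n/d^2)/3200$.

In all remaining cases, $\ell(n,d)$ is at most $d$ times a constant depending on $A$. Theorem 5 with $a=1/(4A)$ then gives the lower bound. □

### 6.1 Estimation of the Growth Function

Let $K$ be the unit ball and $\Psi(P)=\{x_0\}$. A *growth function* of $P$ is a nondecreasing function $\mu$ with $\mu(0)=0$ and $f_P(x)\ge\Phi(P)+\mu(|x-x_0|)$ on $K$. Put $\mu^{-1}(b)=\sup\{r\in[0,2]:\mu(r)\le b\}$.

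If $\mu$ is known, the dimension causes no loss. Averaged stochastic approximation has expected optimality gap at most $2/\sqrt n$ [15]. By Markov's inequality, the ball of radius $\mu^{-1}(20/\sqrt n)$ around its output covers $x_0$ with probability at least $0.9$. The following corollary shows when a comparable radius is available without knowledge of $\mu$.

**Corollary 1.** *(i) Take $\kappa=3$ in Theorem 2. If $P$ has a unique solution $x_0$ and a growth function $\mu$, then with probability at least $0.9$ the confidence set contains $x_0$ and lies within distance*
$$\mu^{-1}\big(C(n^{-1/2}+d/n)\big)$$
*of it.*

*(ii) For every $a\in(0,1/2]$ there is a constant $C(a)$ with the following property. If $C(a)\sqrt n\le d\le n$, some $P$ has a growth function with $\mu^{-1}(20/\sqrt n)\le a$, while every universal confidence set to the level $0.1$ has diameter at least $1$ with $P^n$-probability at least $0.7$.*

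*Proof.* We have $d\log(e+3n/d^2)\le C(d+\sqrt n)$, so $\tau+\eta\le C(n^{-1/2}+d/n)$. Now (i) follows from (5) and $|x-x_0|\le2$. Part (ii) follows from Theorem 5. □

The order $n^{-1/2}+d/n$ in (i) is that of the error bound for empirical minimizers in [3], apart from a logarithm that occurs there.

### 6.2 Outlook

Our modulus allows perturbations by arbitrary elements of $\mathcal Z$. If the integrand is fixed in advance, one may ask for adaptation to the smaller modulus in which only the distribution of its random argument varies. In general this is impossible, already in the plane.

**Proposition 2 (Fixed Integrand).** *For every $n$ and $\theta\in(0,1/4)$ there are a rectangle $K\subset R^2$, a finite set $\mathcal Z_0\subset\mathcal Z$ and a distribution $P$ on $\mathcal Z_0$ with the following properties.*

*(i) For every $\eta>0$, the solutions for all $Q$ on $\mathcal Z_0$ with $H^2(P,Q)\le\eta$ lie in a set of diameter at most $3\theta+4\eta$.*

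*(ii) Every confidence set that satisfies (U) for all distributions on $\mathcal Z_0$ has diameter at least $1-\theta$ with $P^n$-probability at least $1-2\varepsilon-\theta$.*

*Proof.* Choose integers $m\ge n^2/\theta$ and $N\ge m/\theta$. Let $P$ be uniform on $\{1,\dots,N\}$, and let $\mathcal E$ be the finite set of distributions whose probabilities are multiples of $1/m$. Choose $\xi_1,\dots,\xi_N\in(0,\theta)$ so that the means $E\xi$, $E\in\mathcal E$, are distinct.

Choose smooth functions $\chi_E:R\to[0,1]$ with disjoint supports and $\chi_E=1$ near $E\xi$. On $K=[0,1]\times[0,\theta]$ put
$$u_i(t)=\sum_{E:\,E\{i\}>0}\chi_E(t),\qquad z_i(s,t)=(s-u_i(t))^2+M(t-\xi_i)^2 .$$
The Hessian of $z_i$ has determinant $4M-4(s-u_i)u_i''$, so all $z_i$ are convex on $K$ for large $M$. After a common scaling and extension they form $\mathcal Z_0$.

For any distribution $Q$ of the index, a solution satisfies $s=Qu(t)$ and $M(t-Q\xi)^2\le1$. We have $Pu(t)\le m/N\le\theta$ for every $t$. Hence $H^2(P,Q)\le\eta$ implies $\sqrt{Qu(t)}\le\sqrt\theta+\sqrt{2\eta}$ and $s\le2\theta+4\eta$. This proves (i).

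For large $M$, the solution for every $E\in\mathcal E$ has $s=1$. Let $E$ be the empirical distribution of $m$ draws from $P$. A sample of size $n$ from $E$ selects the same draw twice with probability at most $n^2/m$. Thus the resulting mixture of the laws $E^n$ is within variation distance $\theta$ of $P^n$.

Under $P^n$, the confidence set therefore meets the line $s=1$ with probability at least $1-\varepsilon-\theta$. With probability at least $1-\varepsilon$ it also contains the true solution, which has $s\le\theta$. This proves (ii). □

It remains open which fixed integrands admit a bounded price relative to their own modulus. The sharp price is also not known for other norms or for expectation constraints. Finally, our results concern sample size only. The constants have not been optimized, and we make no claim about the effort needed to compute the diameter of $C_n(\tau,\eta)$.

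## References

1. D. P. Bertsekas: *Stochastic optimization problems with nondifferentiable cost functionals.* J. Optim. Theory Appl., 12:218–231, 1973.
2. T. T. Cai, R. Chen, Y. Zhu: *Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles.* arXiv:2305.00164, 2023.
3. D. Carmon, R. Livni, A. Yehudayoff: *The sample complexity of ERMs in stochastic convex optimization.* arXiv:2311.05398, 2023.
4. S. Chatterjee, J. Duchi, J. Lafferty, Y. Zhu: *Local minimax complexity of stochastic convex optimization.* arXiv:1605.07596, 2016.
5. D. L. Donoho, R. C. Liu: *Geometrizing rates of convergence, II.* Ann. Statist., 19:633–667, 1991.
6. J. Duchi, P. Glynn, H. Namkoong: *Statistics of robust optimization: a generalized empirical likelihood approach.* Math. Oper. Res., 46:946–969, 2021.
7. J. Duchi, F. Ruan: *Asymptotic optimality in stochastic optimization.* Ann. Statist., 49:21–48, 2021.
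8. I. Ekeland: *On the variational principle.* J. Math. Anal. Appl., 47:324–353, 1974.
9. V. Feldman: *Generalization of ERM in stochastic convex optimization: the dimension strikes back.* (In: Advances in Neural Information Processing Systems 29, 2016).
10. L. Jiang, A. Pananjady: *Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation?* arXiv:2603.25657, 2026.
11. H. Lam, E. Zhou: *The empirical likelihood approach to quantifying uncertainty in sample average approximation.* Oper. Res. Lett., 45:301–307, 2017.
12. M. Ledoux, M. Talagrand: *Probability in Banach Spaces.* (Springer, 1991).
13. T. Liang, A. Rakhlin, K. Sridharan: *Learning with square loss: localization through offset Rademacher complexity.* (In: Proceedings of the 28th Conference on Learning Theory, 2015).
14. M. G. Low: *On nonparametric confidence intervals.* Ann. Statist., 25:2547–2554, 1997.
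15. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro: *Robust stochastic approximation approach to stochastic programming.* SIAM J. Optim., 19:1574–1609, 2009.
16. G. C. Pflug: *Stochastic optimization and statistical inference.* (In: Stochastic Programming, A. Ruszczyński, A. Shapiro, eds., Elsevier, 2003), 427–482.
17. M. Sion: *On general minimax theorems.* Pacific J. Math., 8:171–176, 1958.
18. K. Takatsu, A. K. Kuchibhotla: *Honest inference for stochastic optimization.* arXiv:2501.07772.
19. S. Vogel: *Confidence sets and convergence of random functions.* (Technische Universität Ilmenau).
20. S. Vogel: *Universal confidence sets for solutions of optimization problems.* SIAM J. Optim., 19:1467–1488, 2008.
21. S. Vogel: *Universal confidence sets – estimation and relaxation.* (Preprint M 11/12, Technische Universität Ilmenau, 2011).
22. H. Yang, M. Yuan: *Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization.* arXiv:2611.25007, 2026.
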